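# Annealing to zero splits the one-third data exponent: exact rates for SGD and scalar second-moment preconditioning in a softmax model

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax layer trained online on hard labels is a minimal model of neural scaling. Lee et al. (2026) report that its tuned loss falls as $D^{-1/3}$ in the dataset size $D$ across optimizers. They also record steeper, unexplained slopes when the learning rate is annealed to zero. We determine the loss in this model up to constant factors, with high probability, at every peak learning rate. We treat the discrete algorithm with a fixed batch size, a generic multiclass teacher, and inputs on a sphere of fixed dimension at least five. The step is multiplied by the power $-a$ of the gradient's exact scalar second moment, with $0\le a\le 1/2$. Thus $a=0$ is plain SGD and $a=1/2$ is an idealization of Adam. For a regular schedule that ends like $(1-t/T)^k$, with its peak tuned, the loss is of order $D^{-\alpha}$, where

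$$\alpha=\frac13+\frac23\cdot\frac{k}{k+1+a}.$$

The exponent is independent of the optimizer only when $k=0$. The formula has no fitted parameter and is within $0.03$ of all six slopes that Lee et al. measured for schedules ending at zero. We also determine the best order of loss over all schedules under any cap on the peak rate. A budget-independent cap gives exponent $(1+a)/3$. Without a cap the best exponent is $1$, and plain SGD attains it with an explicit schedule.

## 1 Introduction

The loss of a language model falls as a power of the amount of training data (Kaplan et al., 2020; Hoffmann et al., 2022). One explanation places the exponent in the output layer. A softmax that learns a peaked distribution must keep increasing its weights, and the resulting loss decays with exponent $1/3$ (Liu et al., 2026; Kühn et al., 2026).

Lee et al. (2026) asked whether a different optimizer could change this exponent. They found that optimizers differ along a single run, but share the exponent $1/3$ once the learning rate is tuned. Their Appendix I contains an exception. When the schedule ends at zero and its peak is tuned freely, the measured exponents range from $0.58$ to $0.84$, and they differ between SGD and Adam. The authors leave this regime unanalyzed. They close by asking whether one-third can be beaten, and how much annealing can gain under a bound on the peak. Since schedules that end at zero are common in practice, the exception matters.

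> **Question:** Which data exponent does a given optimizer reach with a given schedule, and what is the best that any schedule can do?

We answer both parts for SGD and for its rescalings by a power of the scalar second moment. A large learning rate builds a large weight norm, and the decay then removes the misalignment that the large rate caused. This removal stops shortly before the end of the run, when too few informative samples remain. We call the number of steps left at that point the *freeze-out time*. The tuned loss is of the order of its reciprocal.

> **Our contributions** (for the model and optimizers of Section 2, at fixed batch size)
>
> - **The loss at every peak rate.** We prove matching upper and lower bounds on the final loss for a class of schedules that includes constant, cosine, polynomial and warmup–stable–decay (WSD).
> - **The exponent.** The tuned exponent is $\frac13+\frac23\frac{k}{k+1+a}$. Linear, cosine and cubic decay give $2/3$, $7/9$ and $5/6$ for SGD. They give $3/5$, $5/7$ and $7/9$ for $a=1/2$.
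> - **The best schedule under a cap.** We determine the optimal order of the loss for every cap on the peak rate. Preconditioning raises the exponent of these decays under a fixed cap, and lowers it when the peak is free.

Section 2 defines the model and Section 3 states the results. Sections 4 and 5 discuss earlier work and limitations. The appendices contain complete proofs.

## 2 Toy model

**Data.** There are $n\ge2$ classes and $m\ge5$ input dimensions. Inputs $x$ lie on the sphere of radius $\sqrt m$. Their density with respect to the uniform measure is bounded above and below by positive constants. This covers RMS-normalized Gaussian inputs with any nonsingular covariance.

The teacher $U\in\mathbb R^{n\times m}$ has rows $u_1,\dots,u_n$ and assigns the label $y(x)=\arg\max_j u_j\cdot x$. Without changing any label, we take $\sum_ju_j=0$ and $\|U\|=1$, where matrix norms are Frobenius. We assume that the teacher is *generic*: every class has positive probability, and every set of at most $m+1$ rows is affinely independent.

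The student predicts $q(x)=\mathrm{Softmax}(Wx)$ and has loss $L(W)=\mathbb E[-\log q_{y(x)}(x)]$.

**Optimizers.** Fix a batch size $B$ and a power $a\in[0,1/2]$. Starting from $W_0=0$, we run

$$W_t=W_{t-1}-\eta_t\,V(W_{t-1})^{-a}\,\hat g_t,\qquad t=1,\dots,T. \tag{1}$$

Here $\hat g_t$ is the mean gradient on a fresh batch, and $V(W)=\mathbb E\|\hat g\|^2$ is its second moment at $W$. The dataset size is $D=BT$, so exponents in $T$ and in $D$ agree. For convenience $T$ is a multiple of $8$.

The case $a=0$ is SGD with no idealization. The case $a>0$ is the scalar version of the preconditioner $V^{-a}$ with which Lee et al. model PowerAdam and Adam. The proofs are unchanged if $V(W_{t-1})$ is replaced by any function of the past that stays within fixed factors of it.

**Schedules.** Write $\eta_t=\eta f_t$ with $0\le f_t\le1$, and call $\eta$ the peak rate. The shape $f$ is *$K$-regular* if the following hold.

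- **(R1)** $f_t\ge t/(KT)$ for $t\le T/2$.
- **(R2)** $f_t$ is nonincreasing for $t\ge T/2$, and $f_{T-2j}\le Kf_{T-j}$ for $1\le j\le T/4$.

Condition (R1) allows a linear warmup. Every schedule tested by Lee et al. is regular, with $K$ independent of $T$.

**Notation.** We write $X\asymp X'$ when the ratio is bounded above and below by positive constants. Constants may depend on the teacher, the input law, $B$ and $a$, and on $K$ and the failure probability $\delta$ where these appear. They do not depend on $T$, $\eta$ or $W$.

## 3 Results

Two scales govern the run. The first is the *norm scale*

$$\Omega=\Omega(\eta,T)=1+(\eta T)^{1/(3-a)}+\eta\,T^{(1+a)/3}. \tag{2}$$

The second is the *freeze-out time*

$$r=\min\big\{j\ge1:\ j^{1+a}f_{T-j}\ge T^{(1+a)/3}\big\}. \tag{3}$$

It depends on the shape of the schedule but not on its peak. For a regular shape and large $T$, we have $T^{1/3}\le r\le T/2$.

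The following heuristic explains these definitions. Suppose the student has a large norm $N$ and makes an angle $\theta\gg1/N$ with the teacher. It misclassifies a fraction of order $\theta$ of the inputs. Hence $V\asymp\theta$, the loss is of order $N\theta^2$, and an informative sample arrives about every $1/\theta$ steps.

Each such sample moves the weights by $\eta_t\theta^{-a}$, so the angle settles where $N\theta\approx\eta_t\theta^{-a}$. Only a fraction $\theta$ of each move points along the teacher. The norm therefore grows by $N\theta^3$ per step. At the peak rate this gives $\theta\approx T^{-1/3}$ and $N\approx\eta T^{(1+a)/3}$.

During the decay the norm keeps its order, and the angle follows $T^{-1/3}f_t^{1/(1+a)}$. It can follow only while more than $1/\theta$ steps remain. Equating the two times gives (3), and the final angle is $1/r$.

The individual moves are as large as the misalignment itself, so our proofs use no diffusion approximation. They confirm the heuristic at every peak rate.

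**Theorem 1 (Loss at every peak rate).** *Fix $K$ and $\delta\in(0,1)$. There is a $T_0$ such that for all $T\ge T_0$, all $\eta>0$ and all $K$-regular shapes, with probability at least $1-\delta$,*

$$1+\|W_T\|\asymp\Omega,\qquad L(W_T)\asymp\frac1\Omega+\frac{\Omega}{r^2}.$$

The first term is the order of the radial loss $L_r=L(\|W_T\|U)$ of Lee et al. The second is the cost of the frozen misalignment.

Define the tuned loss $L^*(T)$ as the infimum over $\eta$ of the median of $L(W_T)$. Any other fixed quantile gives the same orders.

**Corollary 2 (Optimal data exponent).** *For $K$-regular shapes, $L^*\asymp1/r$. The peak rates that attain this order are exactly those with $\eta\asymp rT^{-(1+a)/3}$.*

*In particular, fix $k\ge0$ and suppose that $f_{T-j}\asymp\zeta+(j/T)^k$ for $1\le j\le T/2$, with a floor $\zeta\in[0,1]$. Then*

$$L^*\asymp T^{-\alpha}+\zeta^{1/(1+a)}\,T^{-1/3},\qquad \alpha=\frac13+\frac23\cdot\frac{k}{k+1+a}. \tag{4}$$

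*For $\zeta=0$, the optimal peak is of order $T^{\alpha-(1+a)/3}$.*

A constant rate has $k=0$. It gives $L^*\asymp D^{-1/3}$ at $\eta\asymp D^{-a/3}$ for every $a$, as Lee et al. predicted. For every $k>0$, the exponent $\alpha$ exceeds $1/3$ and decreases strictly with $a$. The reason is that $V$ falls as the student aligns, so the preconditioner grows and cancels part of the decay.

Table 1 compares (4) with the exponents that Lee et al. measured with an unbounded peak.

| Schedule | $k$ | Theorem, $a=0$ | Measured, SGD | Theorem, $a=1/2$ | Measured, Adam |
|---|---|---|---|---|---|
| constant | 0 | $1/3$ | 0.331 | $1/3$ | 0.332 |
| WSD, linear to zero | 1 | $2/3=0.667$ | 0.683 | $3/5=0.600$ | 0.580 |
| cosine to zero | 2 | $7/9=0.778$ | 0.768 | $5/7=0.714$ | 0.705 |
| cubic to zero | 3 | $5/6=0.833$ | 0.842 | $7/9=0.778$ | 0.750 |

*Table 1. Proved exponents and the measurements of Lee et al. (2026, Appendix I). The last column comes from actual Adam, which is not of the form (1), so agreement there is an empirical observation.*

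The optimal peak gives a second check. Over their 256-fold range of budgets, the best SGD peak rose by a factor of $10$ for cosine decay and $15.6$ for cubic decay. The exponents in Corollary 2 correspond to $256^{4/9}\approx11.8$ and $256^{1/2}=16$. Equation (4) also accounts for their finding that a positive floor restores one-third, after a crossover that comes later for lower floors.

> **Result 1: The exponent depends on the schedule and on the optimizer.** The tuned loss is of order one over the freeze-out time. Its exponent is shared across $a$ when the final rate is a fixed fraction of the peak, and it depends on $a$ when the rate decays polynomially to zero.

We now optimize over the whole schedule, subject to a cap on its peak.

**Theorem 3 (Best schedule under a cap).** *Fix $\delta\in(0,1)$. For all large $T$ and every cap $\eta>0$, the following hold with $\Omega=\Omega(\eta,T)$.*

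1. *For any rates $\eta_t\in[0,\eta]$, even if chosen as functions of the past, $L(W_T)\ge c\,(1/\Omega+1/T)$ with probability at least $1-\delta$.*
2. *Let $\hat\eta=\min\{\eta,T^{(2-a)/3}\}$ and $\hat\Omega=\Omega(\hat\eta,T)$. Use $\eta_t=\hat\eta$ for $t\le T/2$, and afterwards*
$$\eta_t=\min\Big\{\hat\eta,\ \hat\Omega\,T^{-(1+a)}\big(t/T-\tfrac12\big)^{-6}\Big\}. \tag{5}$$
*Then $L(W_T)\le C\,(1/\Omega+1/T)$ with probability at least $1-\delta$.*

The schedule (5) uses no information about the teacher. With a peak of $T^{2/3}$ it brings plain SGD to loss $O(1/D)$, with no logarithmic factor. For two classes and uniform inputs, no learner has a better order for all teachers. This follows from the corresponding lower bound on classification error (Long, 1995).

**Corollary 4 (Three kinds of cap).** *The best median loss over all schedules has the following order.*

| Cap on the peak rate | Best loss |
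|---|---|
| a fixed multiple of $T^{-a/3}$ | $D^{-1/3}$ |
| a fixed constant | $D^{-(1+a)/3}$ |
| none | $D^{-1}$ |

*In the second row, the best order is already attained at a fixed peak by any regular shape with $f_{T-j}\asymp(j/T)^k$ and $k\ge1$.*

The first row is the bounded protocol of Lee et al., whose cap is a multiple of the constant-rate optimum at each budget. It explains why they saw one-third for every schedule. For $a>0$, however, that cap shrinks as the budget grows. With a peak that is simply held fixed, WSD or cosine decay gives exponent $1/2$ at $a=1/2$, against $1/3$ for SGD. The ranking of the two optimizers is then the opposite of that in Table 1.

> **Result 2: The cap decides what annealing can gain.** The best loss under a cap is of order $1/\Omega+1/T$. One-third is the optimal exponent under a cap tied to the constant-rate optimum.

Theorem 1 also gives the exponents along a single run. At a fixed constant rate with $a>0$, it gives $L_r\asymp T^{-(1+a)/3}$ and $L-L_r\asymp T^{-(1-a)/3}$. The radial and tangential exponents therefore satisfy $2\alpha_r+\alpha_t=1+a/3$ at late times. The sum rule $2\alpha_r+\alpha_t=1$, which Lee et al. derive in a decoupled approximation, is not the late-time law of (1) for $a>0$.

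## 4 Related work

Liu et al. (2026) derived one-third for a student aligned with its teacher. Kühn et al. (2026) analyzed SGD in a symmetric high-dimensional limit. For rates $t^{-\gamma}$ they found that the classification error improves while the loss exponent drops to $(1-\gamma)/3$. Lee et al. (2026) added preconditioners and tuning at each budget. We take from these works the model, the split into overlap and misalignment, and the localization of gradients near decision boundaries. Their derivations concern bounded misalignment, whereas the schedules studied here make it diverge before removing it.

At large rates the dynamics resemble the perceptron. Statistical-physics calculations give the perceptron error $t^{-1/3}$ at a constant rate and $1/t$ with suitable annealing (Biehl and Riegler, 1994; Barkai et al., 1995; Mace and Coolen, 1998). Sclocchi and Wyart (2024) describe a noise-dominated regime in which the weights scale with the learning rate. These works supply the picture of the constant-rate phase in our heuristic. Rigorous results on large steps for cross-entropy, such as Wu et al. (2024) and Emmanouilidis et al. (2026), use a positive margin. Our inputs have none.

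In linear and random-feature regression, schedules and optimizers affect the exponent through the spectrum of the data (Bordelon and Mori, 2026; Li et al., 2026; Wang et al., 2026; Ramani and Jain, 2026). Our exponents arise in fixed dimension, with no spectral assumption. Equating a relaxation time with the time remaining is the freeze-out argument of Kibble (1976) and Zurek (1985). D'Ascoli et al. (2022) also connect learning-rate decay with physical annealing.

## 5 Discussion

In this model, one-third is the angle exponent that a large constant learning rate reaches. It is also the loss exponent as long as the final rate stays comparable to the peak. Annealing to zero lets the peak set the norm while the end of the schedule sets the angle. The optimizer then enters the data exponent through the way it reshapes that end.

The results have several limitations. For $a>0$ the preconditioner is a scalar computed from the exact second moment. Coordinatewise Adam, finite second-moment memory, momentum and Muon are not covered. The batch size and the dimensions are fixed, and we do not track how the constants depend on them. The upper bounds hold with any fixed probability, and we do not claim them in expectation. Finally, the model has one layer and hard labels. It does not tell us which cap a deep network imposes.

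Table 1 suggests that actual Adam follows the $a=1/2$ law over the measured budgets. A further test is available with the PowerAdam family. For cosine decay to zero, (4) predicts the exponent $(7+a)/(9+3a)$.

**Reproducibility statement.** We ran no new experiments. All measured values are quoted from Lee et al. (2026).

## Appendix A. Coordinates and the loss landscape

### A.1 Coordinates

The per-sample gradient is $g=(q-\mathbf 1_y)x^\top$. Its rows sum to zero, so every iterate is *centered*, meaning that its rows sum to zero. Write $W=\omega U+e$ with $\langle e,U\rangle=0$, and let $w_j,e_j$ denote rows. Define

$$\rho=\sqrt{1+\|e\|^2},\qquad N=\rho+\omega,\qquad\theta=\frac\rho N,\qquad Y=\frac1\theta=1+\frac\omega\rho.$$

For an input $x$, put

$$s=1-q_y,\qquad G_j=(u_y-u_j)\cdot x,\qquad G=\min_{j\ne y}G_j.$$

Then $\|g\|\asymp s$, and

$$\xi:=-\langle g,U\rangle=\sum_{j\ne y}q_jG_j\ \ge\ sG\ \ge\ 0.$$

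The overlap $\omega_t$ is therefore nondecreasing, starting from $0$. For $\omega\ge0$ we have

$$N\asymp1+\|W\|,\qquad \frac1N\le\frac1{1+\omega}\le\theta\le1.$$

### A.2 Every misalignment tilts a decision boundary

The rows of a generic teacher are the vertices of a polytope. Write $i\sim j$ when $u_iu_j$ is an edge of it. The next lemma is the classical indecomposability of polytopes with triangular faces (Shephard, 1963).

**Lemma 5.** *For every centered $e\perp U$, there is a pair $i\sim j$ such that the component of $e_i-e_j$ orthogonal to $u_i-u_j$ has norm at least $c\|e\|$.*

*Proof.* These components are linear in $e$, so it suffices to show that they all vanish only when $e=0$. Suppose $e_i-e_j=\lambda_{ij}(u_i-u_j)$ on every edge.

By genericity, the polytope is a simplex or a simplicial polytope of dimension $m$. Each two-dimensional face is thus a triangle. Summing around a triangle shows that its three values $\lambda_{ij}$ agree. Any two edges are joined by a chain of two-dimensional faces, so all $\lambda_{ij}$ equal one number $\lambda$. The edge graph is connected and both matrices are centered, so $e=\lambda U$. Hence $e=0$. ∎

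### A.3 Global estimates

**Lemma 6.** *For every centered $W$ with $\omega\ge0$:*

- *(a) $L(W)\asymp\rho\theta=N\theta^2$.*
- *(b) $s\le Ce^{-G/\theta}$, and $\mathbb P(s\ge e^{-\lambda}/2)\ge c_0\min\{1,(\rho+\lambda)/N\}$ for all $\lambda\ge1$.*
- *(c) $V(W)\asymp\theta$, $\xi\le C\theta$, and $\mathbb E\xi\asymp\theta^2$.*
- *(d) $\langle\nabla L(W),e\rangle\ge\theta(c\rho-C)$.*

*Proof. Upper bounds.* The gaps $G_j$ are bounded, so

$$(w_j-w_y)\cdot x\le C\rho-\omega G_j\le\rho z_j,\qquad z_j:=C'-G_j/\theta.$$

Since $\rho\ge1$, we get $q_j\le\min\{1,e^{\rho z_j}\}\le e^{z_j}$ and

$$-\log q_y\le\log\Big(1+\sum_{j\ne y}e^{\rho z_j}\Big)\le\rho\log\Big(1+\sum_{j\ne y}e^{z_j}\Big)\le C\rho\,e^{-G/\theta}.$$

It also follows that $s\le Ce^{-G/\theta}$ and $\xi\le C\theta e^{-G/(2\theta)}$.

The event $\{G\le v\}$ lies in a union of at most $n^2$ slabs of width $O(v)$, so it has probability at most $Cv$. Hence $\mathbb Ee^{-G/(2\theta)}\le C\theta$. Since $\mathbb E\|g\|^2/B\le V\le\mathbb E\|g\|^2$, all the upper bounds in (a)–(c) follow.

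*Lower bounds.* For each edge $i\sim j$, there is a point of the sphere where classes $i$ and $j$ tie and beat all other classes strictly. Fix a small cap $P$ around that point, inside the great sphere $\{(u_i-u_j)\cdot x=0\}$. Let $\mathbf n$ be the unit vector along $u_i-u_j$, and put

$$x_\phi=x\cos\phi+\sqrt m\,\mathbf n\sin\phi,\qquad x\in P.$$

For $0<\phi\le\phi_0$, with $\phi_0$ a small constant, $x_\phi$ has label $i$ and $G(x_\phi)\asymp\phi$.

Choose the edge given by Lemma 5, and let $d$ be the corresponding orthogonal component. On $P$ we have $(w_i-w_j)\cdot x=d\cdot x$. The quadratic form $d\mapsto\int_P(d\cdot x)^2$ is positive definite on $\mathbf n^\perp$. Hence $|d\cdot x|\ge c\|e\|$ on a part of $P$ whose measure is at least a constant. After exchanging $i$ and $j$ if necessary, $(w_i-w_j)\cdot x\le-c\|e\|$ on a set $P'\subset P$ of measure at least a constant.

Let $\phi_1=c'\min\{1,(\rho+\lambda)/N\}$, with $c'$ small. Since $\|w_i-w_j\|\le CN$, for $x\in P'$ and $\phi_1/2\le\phi\le\phi_1$ we have

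$$(w_i-w_j)\cdot x_\phi\le-c\|e\|+Cc'(\rho+\lambda)\le-\tfrac c2\|e\|+\lambda.$$

These points have probability at least $c\phi_1$. On them $s\ge1/(1+e^\lambda)\ge e^{-\lambda}/2$, which proves (b).

Take $\lambda=1$, so that $\phi_1\asymp\theta$. On the same set, $s\ge c$ and $\xi\ge sG\ge c\theta$, and the loss is at least $\log(1+e^{c\|e\|/2-1})\ge c''\rho$. This completes (a) and (c).

For (d), convexity and (a) give

$$\langle\nabla L(W),e\rangle\ge L(W)-L(\omega U)\ge c\rho\theta-\frac C{1+\omega}\ge\theta(c\rho-C).\qquad∎$$

## Appendix B. One-step estimates

In this appendix $W=W_{t-1}$, a subscript $+$ refers to time $t$, and $\Delta$ denotes the increment. Expectations are conditional on the past. By Lemma 6(c), the step size is

$$h=\eta_tV(W)^{-a}\asymp\eta_t\theta^{-a}.$$

Set

$$\nu=\frac{1-2a}{1+a}\in[0,1],\qquad F(\eta,N)=\eta N^{a-1}+\eta^{2+\nu}N^{-\nu},$$

and note that $2+\nu=3/(1+a)$.

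### B.1 Overlap and misalignment

**Lemma 7.** *We have $0\le\Delta\omega\le C\eta_t$ and $\mathbb E\Delta\omega\asymp\eta_t\theta^{2-a}$. For any constants $c',C'>0$,*

$$h\theta(-c'\rho+C'+C'h)\le-c\,\eta_tN\theta^{2-a}+CF(\eta_t,N). \tag{6}$$

*Moreover, $\mathbb E\Delta\rho^2$ obeys a bound of the form on the right of (6).*

*Proof.* The increment $\Delta\omega$ is $h$ times the batch mean of $\xi$, so the first two claims follow from Lemma 6(c).

In (6), the term $C'h\theta$ is at most $c'h\theta\rho/4$ unless $\rho\le C$. In that case $\theta\le C/N$, so $h\theta\le C\eta_tN^{a-1}$. Likewise, $C'h^2\theta$ is at most $c'h\theta\rho/4$ unless $\rho\le Ch$. In that case $\theta^{1+a}\le C\eta_t/N$, so

$$h^2\theta\le C\eta_t^2\theta^{1-2a}\le C\eta_t^2(\eta_t/N)^\nu.$$

Since $h\theta\rho\asymp\eta_tN\theta^{2-a}$, this proves (6).

Finally, $\mathbb E\Delta\rho^2\le-2h\langle\nabla L,e\rangle+h^2V$. By Lemma 6(c) and (d), this is bounded by an expression of the form on the left of (6). ∎

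### B.2 Lucky steps are rare

A step could land very close to the teacher by chance, and the student would then stay there for a long time. The next lemma controls this possibility, uniformly in the step size. It is the reason for assuming $m\ge5$.

**Lemma 8.** *Let $H_t=(1+\omega_{t-1}/\eta_t)^{1/(1+a)}$, with $H_t=\infty$ if $\eta_t=0$. Then*

$$\mathbb E\Delta Y^{3/2}\le-c_2Y^{1/2}+C\min\{Y,H_t\}^{1/2}. \tag{7}$$

*Proof.* If $\eta_t=0$, any $C\ge c_2$ works, so assume $h>0$. Let the batch be $x_1,\dots,x_B$, with gradients $g_i$ and values $s_i=s(x_i)$. Put $S=\max_is_i$ and $J=hS/\rho$. Then $\|W_+-W\|\le C_0J\rho$ for a constant $C_0\ge1$.

*Step 1: a small-ball bound.* Let $Z_i=W-(h/B)\sum_{l\ne i}g_l$, which is independent of $x_i$. For each class $j$, let $\Pi_{ij}$ be the span of $u_j$ and row $j$ of $Z_i$. Define

$$\kappa_i=\min\Big\{1,\ \min_j\operatorname{dist}(x_i,\Pi_{ij})\Big\}.$$

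Fix a nonzero vector $w$ and an interval $I$. Since $m\ge5$, there are two orthonormal vectors orthogonal to both $w$ and $\Pi_{ij}$. Any three orthonormal coordinates of $x_i$ have a bounded joint density, also because $m\ge5$. Conditioning on the other samples and summing over $j$ gives

$$\mathbb P(\kappa_i\le\epsilon,\ w\cdot x_i\in I)\le C\epsilon^2|I|/\|w\|.$$

Integrating in $\epsilon$,

$$\mathbb E[\kappa_i^{-3/2};\,w\cdot x_i\in I]\le C|I|/\|w\|,\qquad\mathbb E\kappa_i^{-3/2}\le C. \tag{8}$$

Let $\kappa$ be the value of $\kappa_i$ at an index where $s_i=S$.

*Step 2: pathwise bounds.* Row $y(x_i)$ of $e_+$ equals $(h/B)s_ix_i$ plus a vector in $\Pi_{i,y(x_i)}$. Therefore $\rho_+\ge J\rho\kappa/B$. Since $N_+\le N+2C_0J\rho$, we obtain

$$Y_+\le C\kappa^{-1}(Y/J+1). \tag{9}$$

If $C_0J\le1/2$, then $\rho_+\ge\rho(1-C_0J)$ and $\omega_+\le\omega+C_0J\rho$. These give $Y_+\le Y/(1-C_0J)$. Combining this with (9), for every $J$,

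$$\Delta Y^{3/2}\le C\kappa^{-3/2}\big(Y^{3/2}\psi(J)+1\big),\qquad\psi(J)=\min\{J,J^{-3/2}\}\le1. \tag{10}$$

By (8) and (10), inequality (7) holds on any bounded range of $Y$ once $C$ is large. We may therefore assume $Y\ge Y_0\ge2$, with $Y_0$ a constant chosen below. In particular, we may assume $\|w_i-w_j\|\ge cN$ for all $i\ne j$.

*Step 3: small gradients.* Let $\mathcal M=\min_{j\ne y}(w_y-w_j)\cdot x$. Then

$$e^{-\mathcal M}\le\frac s{1-s}\le ne^{-\mathcal M}.$$

So if $s\in[v',2v']$ with $v'\le1/4$, one of the linear forms $(w_i-w_j)\cdot x$ lies in a fixed interval of length $\log(4n)$. By (8),

$$\mathbb E\big[\kappa_i^{-3/2};\,s_i\in[v',2v']\big]\le C/N.$$

The suprema of $\psi$ over the intervals of any dyadic partition have a bounded sum. Thus (10) gives, for every $v\le1/2$,

$$\mathbb E[\Delta Y^{3/2};\,S<v]\le C_1Y^{3/2}/N+C, \tag{11}$$

where $C_1$ is independent of $v$ and of any further increase of $Y_0$.

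*Step 4: large gradients.* Take $\lambda=\max\{1,C_1/c_0\}$, $v=e^{-\lambda}/2$ and $Y_0\ge1+\lambda$. Then $(\rho+\lambda)/N\le1$, and Lemma 6(b) gives

$$\mathbb P(S\ge v)\ge c_0\theta+C_1/N. \tag{12}$$

Lemma 6(b) also shows that $s\ge v$ forces $G\le C\theta$. By (8), $\mathbb E[\kappa^{-3/2};\,S\ge v]\le C\theta$. Together with (10), (11) and $N\ge Y$, this yields

$$\mathbb E\Delta Y^{3/2}\le CY^{1/2}. \tag{13}$$

On $\{S\ge v\}$ we can use (9) in place of (10). There $J\ge hv/\rho$, so

$$\mathbb E[\Delta Y^{3/2};\,S\ge v]\le-Y^{3/2}\,\mathbb P(S\ge v)+C\theta Y^{3/2}(\rho/h)^{3/2}+C.$$

Add (11) and use (12). The terms in $C_1$ cancel, leaving

$$\mathbb E\Delta Y^{3/2}\le-c_0Y^{1/2}+CY^{1/2}(\rho/h)^{3/2}+C.$$

If $\rho\le c'h$ for a small enough constant $c'$, this proves (7) with $c_2=c_0/2$. Otherwise,

$$2\omega/Y\ge\rho>c'h\ge c\,\eta_tY^a,$$

so $Y\le CH_t$. In that case (7) follows from (13). ∎

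## Appendix C. The weight norm

Call the peak rate *hot* if $\eta\ge T^{-a/3}$ and *cold* otherwise. Comparing the terms of (2) gives

$$\begin{aligned}&\text{hot:}&&\Omega\asymp\eta T^{(1+a)/3};\\&\text{cold:}&&\Omega\le3T^{1/3},\quad\text{and}\quad\Omega^{3-a}\asymp\eta T\ \text{ whenever }\Omega\ge2.\end{aligned} \tag{14}$$

In both cases, $\eta/\Omega\le T^{-(1+a)/3}$ and $F(\eta,\Omega)\le2\Omega^2/T$.

### C.1 Upper bound

**Lemma 9.** *For any rates $\eta_t\in[0,\eta]$ chosen from the past, and any $M\ge1$,*

$$\mathbb P\Big(\max_{t\le T}N_t>M\Omega\Big)\le C/M^2.$$

*Proof.* For a small constant $\varepsilon\in(0,1)$, consider the vector $Z=(1,e,\sqrt\varepsilon\,\omega)$. Its Euclidean length $R$ satisfies $R\asymp N$, and its increment satisfies $|\Delta Z|\le h\|\hat g\|\le Ch$. Lemma 6 and $\omega\theta\le\rho$ give, for $\varepsilon$ small enough,

$$\mathbb E\langle Z,\Delta Z\rangle=-h\langle\nabla L,e\rangle+\varepsilon h\omega\,\mathbb E\xi\le h\theta(-c\rho+C),\qquad\mathbb E|\Delta Z|^2\le Ch^2\theta.$$

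Let $\chi(Z)=R^3/(R+\Omega)$. Its gradient is $\mu Z$, where

$$\mu=\frac{R(2R+3\Omega)}{(R+\Omega)^2}\asymp\min\{1,R/\Omega\}.$$

Its Hessian has eigenvalues $\mu$ and $2-2\Omega^3/(R+\Omega)^3$, both at most $C\min\{1,R/\Omega\}$. By Taylor's formula,

$$\mathbb E\Delta\chi\le\mu\,h\theta(-c\rho+C+Ch)+Ch^2\theta\min\{1,h/\Omega\}.$$

We bound both terms using $\min\{1,z\}\le z^p$ for $p\in[0,1]$. By (6), the first is at most $C\mu F(\eta,N)\le CF(\eta,\Omega)$. The second is at most

$$Ch^{2+\nu}\theta\,\Omega^{-\nu}\le C\eta^{2+\nu}\Omega^{-\nu},$$

because $a(2+\nu)\le1$.

Hence $\mathbb E\Delta\chi\le C\Omega^2/T$. So $\chi(Z_t)+C\Omega^2(1-t/T)$ is a nonnegative supermartingale with initial value at most $C\Omega^2$. Since $N_t>M\Omega$ implies $\chi(Z_t)\ge cM^2\Omega^2$, the maximal inequality proves the claim. ∎

### C.2 Lower bound

**Lemma 10.** *Assume (R1). For every $\delta$ there is an $\epsilon>0$ such that, for all large $T$ and all $\eta>0$,*

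$$\mathbb P(1+\omega_{T/4}\ge\epsilon\Omega)\ge1-\delta.$$

*Proof.* Take $\epsilon<1/2$ and $T\ge\epsilon^{-3}$. We may assume $\epsilon\Omega>1$, since otherwise there is nothing to prove. Let $\sigma$ be the first time at which $1+\omega_t\ge\epsilon\Omega$, and let

$$X=\sum_{t\le\sigma\wedge T/4}\eta_t\theta_{t-1}^{2-a}.$$

By Lemma 7 and $\eta\le\epsilon\Omega$,

$$\mathbb EX\le C\,\mathbb E\omega_{\sigma\wedge T/4}\le C(\epsilon\Omega+\eta)\le C\epsilon\Omega. \tag{15}$$

*Cold case.* On $\{\sigma>T/4\}$, every $\theta_{t-1}$ in the sum is at least $1/(\epsilon\Omega)$. By (R1) and (14),

$$X\ge c\,\eta T(\epsilon\Omega)^{a-2}\ge c\,\Omega.$$

Markov's inequality and (15) give $\mathbb P(\sigma>T/4)\le C\epsilon$.

*Hot case.* Put $H=\epsilon^{1/(1+a)}T^{1/3}\ge1$. For $t\le\sigma\wedge T/4$, (R1) and (14) give $H_t\le CHT/t$. Sum (7) up to this stopping time, using $Y_0=1$ for the initial state:

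$$\mathbb E\sum_{t\le\sigma\wedge T/4}Y_{t-1}^{1/2}\le CTH^{1/2}.$$

With probability at least $1-\delta/2$, the sum is at most $CTH^{1/2}/\delta$.

Suppose that this happens and that $\sigma>T/4$. Then at least half of the steps in $(T/8,T/4]$ have $Y_{t-1}\le CH/\delta^2$. Therefore

$$X\ge c_\delta\,\eta TH^{a-2}\ge c_\delta\,\eta T^{(1+a)/3}\ge c_\delta'\,\Omega,$$

with $c'_\delta$ independent of $\epsilon$. By (15), this has probability at most $C\epsilon/c'_\delta$.

In both cases it remains to take $\epsilon$ small. ∎

Since $N_t\ge1+\omega_t$ and $\omega_t$ is nondecreasing, Lemmas 9 and 10 have the following consequence. Under (R1), there are constants $\epsilon$ and $M$ such that the event

$$\mathcal E=\{N_t\le M\Omega\text{ for all }t\le T,\quad N_t\ge\epsilon\Omega\text{ for all }T/4\le t\le T\} \tag{16}$$

has probability at least $1-\delta/4$ for large $T$.

## Appendix D. The final angle

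### D.1 Cooling

Write $\gamma_t=\eta_t/\Omega$, and let $\Lambda_t=\sum_{t<t'\le T}\gamma_{t'}$ be the normalized learning rate that remains after step $t$.

**Lemma 11.** *Assume (R1). Suppose that for some $\vartheta\in[T^{-1},T^{-1/3}]$ and some constant $K'$,*

$$\gamma_t\le K'\vartheta^{1+a}\big(1+\Lambda_t/\vartheta^a\big)^{6/5}\qquad\text{for }T/4<t\le T. \tag{17}$$

*Then for large $T$, with probability at least $1-\delta/2$, the event $\mathcal E$ holds and $\theta_T\le C(\vartheta+1/\Omega)$.*

*Proof.* Since $\theta_T\le1$, we may assume that $\Omega$ exceeds any given constant. Let $z_t=\rho_t/\Omega$. Whenever $\epsilon\Omega\le N_{t-1}\le M\Omega$, we have $\theta_{t-1}\asymp z_{t-1}$, and Lemma 7 gives

$$\mathbb E_{t-1}z_t^2\le z_{t-1}^2-c_1\gamma_tz_{t-1}^{2-a}+C\gamma_t\big(\Omega^{a-2}+\gamma_t^{1+\nu}\big), \tag{18}$$

with $0<c_1\le1$.

*The barrier.* For $\lambda\ge1$, define

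$$b=\lambda(\vartheta+1/\Omega),\qquad\Lambda_*=4b^a/c_1,\qquad b_t=b\,(1+\Lambda_t/\Lambda_*)^2.$$

Thus $b_T=b$. Because $2a\le1$, we have $b_{t-1}^a\le c_1(\Lambda_*+\Lambda_{t-1})/4$. Hence

$$\frac{b_t^2}{b_{t-1}^2}=\Big(1-\frac{\gamma_t}{\Lambda_*+\Lambda_{t-1}}\Big)^4\ge1-c_1\gamma_tb_{t-1}^{-a}.$$

If also $z_{t-1}\le b_{t-1}$, then (18) becomes

$$\mathbb E_{t-1}\frac{z_t^2}{b_t^2}\le\frac{z_{t-1}^2}{b_{t-1}^2}+CI_t,\qquad I_t=\frac{\gamma_t(\Omega^{a-2}+\gamma_t^{1+\nu})}{b_t^2}. \tag{19}$$

*The source terms.* We use the facts

$$(1+a)(1+\nu)=2-a,\qquad 1+\nu\le2,\qquad a(1+\nu)\le\tfrac12.$$

Since $\Lambda_*\ge\vartheta^a$, we have $1+\Lambda_t/\vartheta^a\le(\Lambda_*/\vartheta^a)(1+\Lambda_t/\Lambda_*)$. So (17) gives

$$\gamma_t^{1+\nu}\le C\vartheta^{2-a}(b/\vartheta)^{3/5}(1+\Lambda_t/\Lambda_*)^{12/5}\le C\lambda^{-1/2}b^{2-a}(1+\Lambda_t/\Lambda_*)^{12/5}.$$

Also $\Omega^{a-2}\le\lambda^{-1/2}b^{2-a}$. Therefore

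$$I_t\le C\lambda^{-1/2}\,\frac{\gamma_t}{\Lambda_*}\,(1+\Lambda_t/\Lambda_*)^{-8/5}.$$

Next, (17) and $\Lambda_t\le T$ give

$$\frac{\gamma_t}{\vartheta^a+\Lambda_t}\le C\vartheta^{9/10}T^{1/5}\le C.$$

Thus $\Lambda_*+\Lambda_{t-1}\asymp\Lambda_*+\Lambda_t$, and we can compare the sum with an integral:

$$\sum_{t>T/4}I_t\le C\lambda^{-1/2}\int_0^\infty(1+v)^{-8/5}\,dv\le C\lambda^{-1/2}.$$

*The initial value.* By (R1), $\Lambda_{T/4}\ge c\,\eta T/\Omega$. By definition, $b_{T/4}\ge c\,b^{1-2a}\Lambda_{T/4}^2$.

- In the hot case, $\Lambda_{T/4}\ge cT^{(2-a)/3}$ and $b\ge1/T$. Hence $b_{T/4}\ge cT^{1/3}$.
- In the cold case, $\Lambda_{T/4}\ge c\,\Omega^{2-a}$ and $b\ge1/\Omega$. Hence $b_{T/4}\ge c\,\Omega^3$.

*Conclusion.* Start at time $T/4$, on the event $\epsilon\Omega\le N_{T/4}\le M\Omega$, where $z_{T/4}\le M$. Stop when $z_t>b_t$ or when $N_t$ leaves $[\epsilon\Omega,M\Omega]$. On $\mathcal E\cap\{z_T>b\}$, the stopped value of $z_t^2/b_t^2$ exceeds $1$. Summing (19) gives

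$$\mathbb P(\mathcal E,\ z_T>b)\le M^2/b_{T/4}^2+C\lambda^{-1/2}.$$

This is at most $\delta/4$ when $\lambda$, $T$ and $\Omega$ exceed suitable constants. On $\mathcal E$ we have $\theta_T\le z_T/\epsilon$, which completes the proof. ∎

### D.2 Freeze-out

**Lemma 12.** *For a regular shape, a hot peak rate and large $T$,*

$$\mathbb P(\mathcal E,\ \theta_T<c/r)\le\delta/4.$$

*Proof.* For $\lambda\ge1$, let $\tau_t=T-t+\lambda r$. Let $c_3=2c_2/3$, with $c_2$ from Lemma 8. Let $\sigma$ be the first time at which $Y_t>c_3\tau_t$ or $N_t>M\Omega$. For $t\le\sigma$,

$$Y_{t-1}^{3/2}-c_2Y_{t-1}^{1/2}\le Y_{t-1}^{3/2}\Big(1-\frac3{2\tau_{t-1}}\Big)\le Y_{t-1}^{3/2}\Big(\frac{\tau_t}{\tau_{t-1}}\Big)^{3/2}.$$

So (7) gives

$$\mathbb E_{t-1}(Y_t/\tau_t)^{3/2}\le(Y_{t-1}/\tau_{t-1})^{3/2}+C\min\{Y_{t-1},H_t\}^{1/2}\,\tau_t^{-3/2}.$$

For these $t$, (14) gives $H_t\le CT^{1/3}f_t^{-1/(1+a)}$. We sum the last term of the display over three ranges.

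- For $t\le T/2$, (R1) gives $H_t\le CT^{4/3}/t$, while $\tau_t\ge T/2$. The sum is at most $CT^{-1/3}$.
- For $T/2<t\le T-r$, monotonicity and (3) give $f_t\ge T^{(1+a)/3}r^{-(1+a)}$. Hence $H_t\le Cr$, and the sum is at most $C\lambda^{-1/2}$.
- For the last $r$ steps, use $Y_{t-1}\le c_3\tau_{t-1}$. Each term is at most $C/(\lambda r)$, so the sum is at most $C/\lambda$.

The initial value is at most $T^{-3/2}$. On $\mathcal E\cap\{Y_T>c_3\lambda r\}$, the stopped value of $Y_t/\tau_t$ exceeds $c_3$. This event therefore has probability at most $C(T^{-1/3}+\lambda^{-1/2})$. Take $\lambda$ and $T$ large. ∎

## Appendix E. Proofs of the main results

### E.1 Theorem 1

We first verify (17) with $\vartheta=1/r$. Write $t=T-j$, and recall that $\eta/\Omega\le T^{-(1+a)/3}$.

- If $0\le j<r$, monotonicity and the minimality of $r$ give $f_t\le T^{(1+a)/3}(r-1)^{-(1+a)}$. Hence $\gamma_t\le C\vartheta^{1+a}$.
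- If $r\le j\le T/2$, then (R2) shows that each of the $\lfloor j/2\rfloor$ steps after $t$ has rate at least $\eta_t/K$. Hence $\Lambda_t\ge cj\gamma_t\ge c\gamma_t/\vartheta$.
- If $T/4<t<T/2$, the previous bound at $j=T/2$ and (R1) give $\Lambda_t\ge cT\eta/\Omega\ge c\gamma_t/\vartheta$.

In every case $\gamma_t\le C\vartheta(\vartheta^a+\Lambda_t)$, which implies (17). By Lemma 11, with probability at least $1-\delta/2$,

$$N_T\asymp\Omega,\qquad\theta_T\le C(1/r+1/\Omega).$$

For the reverse bound, $\theta_T\ge1/N_T\ge c/\Omega$ on $\mathcal E$. In the cold case $\Omega\le3T^{1/3}\le3r$, so this also gives $\theta_T\ge c/r$. In the hot case, Lemma 12 gives $\theta_T\ge c/r$ outside a further event of probability $\delta/4$.

Thus $\theta_T\asymp1/r+1/\Omega$ with probability at least $1-\delta$. Lemma 6(a) now gives

$$L(W_T)\asymp N_T\theta_T^2\asymp\frac1\Omega+\frac\Omega{r^2}.\qquad∎$$

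### E.2 Corollary 2

Theorem 1 with $\delta=1/4$ shows that the median loss is of order $1/\Omega+\Omega/r^2$, uniformly in $\eta$. This is at least $2/r$, and it is of order $1/r$ exactly when $\Omega\asymp r$. Since $r\ge T^{1/3}$, (14) shows that $\Omega\asymp r$ is equivalent to $\eta\asymp rT^{-(1+a)/3}$.

For the stated shapes,

$$j^{1+a}f_{T-j}\asymp\zeta j^{1+a}+j^{k+1+a}T^{-k}.$$

Comparing each term with $T^{(1+a)/3}$ gives

$$r\asymp\min\Big\{T^{1/3}\zeta^{-1/(1+a)},\ T^{\frac{3k+1+a}{3(k+1+a)}}\Big\}.$$

The last exponent equals $\alpha$, which proves (4). ∎

### E.3 Theorem 3

*Part 1.* Lemma 6(a) gives $L(W_T)\ge c\theta_T\ge c/N_T$. By Lemma 9, this is at least $c/\Omega$ with probability $1-\delta/2$.

Now let $p_t=\mathbb EY_t^{3/2}$. Lemma 8 and Jensen's inequality give $p_t\le p_{t-1}+Cp_{t-1}^{1/3}$, whatever the rates. Hence $p_t^{2/3}\le p_{t-1}^{2/3}+C$, and so $p_T\le CT^{3/2}$. By Markov's inequality, $\theta_T\ge c/T$ with probability $1-\delta/2$. This second bound does not use the cap.

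*Part 2.* The schedule has peak $\hat\eta$ and satisfies (R1). We verify (17) with $\vartheta=1/T$ and with $\hat\Omega$ in place of $\Omega$.

For $t>T/4$, define $v>0$ by $\gamma_t=T^{-(1+a)}v^{-6}$. By (5), $t/T-1/2\le v$. If $v\ge1/4$, then (17) holds at once.

Otherwise $t+vT\le T$. Moreover, $\gamma_t\le T^{-(1+a)/3}$ implies $v\ge T^{-1/6}$, so $vT\ge1$. Every $t'\in(t,t+vT]$ has $t'/T-1/2\le2v$, and therefore $\gamma_{t'}\ge2^{-6}\gamma_t$. It follows that

$$\Lambda_t\ge c\,vT\gamma_t=c\,T^{-a}v^{-5}.$$

Hence $(\Lambda_t/\vartheta^a)^{6/5}\ge c\,v^{-6}$, which gives (17).

Since $\hat\Omega\le3T$, Lemma 11 gives $N_T\asymp\hat\Omega$ and $\theta_T\le C/\hat\Omega$ with probability at least $1-\delta$. By Lemma 6(a), $L(W_T)\le C/\hat\Omega$. Either $\hat\Omega=\Omega$ or $\hat\Omega\ge T$, so the claim follows. ∎

### E.4 Corollary 4

A cap of order $T^{-a/3}$ has $\Omega\asymp T^{1/3}$. A constant cap has $\Omega\asymp T^{(1+a)/3}$. A cap of $T^{(2-a)/3}$ has $\Omega\asymp T$, and the lower bound $c/T$ holds without any cap. Theorem 3 therefore gives the three rows.

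For $k\ge1$ and $a\le1/2$, we have $\alpha\ge3/5>(1+a)/3$. At a fixed peak, then, $\Omega\le r$ for large $T$. Theorem 1 gives $L(W_T)\asymp1/\Omega\asymp T^{-(1+a)/3}$. ∎
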